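# Limits of Partial Knowledge in Off-Policy Evaluation for Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a bandit with $k$ actions, not knowing the behavior policy can multiply the mean-squared error of off-policy evaluation by $k^{1-o(1)}$, and the plug-in estimator loses at most a factor $O(k)$ (Ma, Zhu, Jiao and Wainwright). We ask how far partial knowledge of the behavior policy can lower this competitive ratio when the form of that knowledge is unrestricted. First, we show that no deterministic summary of $o(k\log k)$ bits, and no continuous summary of $o(k)$ real numbers, improves on the plug-in estimator by a polynomial factor. The bound on bits is best possible. Second, we show that $(\frac12+o(1))k\log_2k$ bits are necessary and sufficient to match an oracle that knows the behavior policy, and we find the exact exponent of the ratio for all budgets down to one fifth of this one. Third, we show that randomized summaries are far stronger: with $B\ge\log_2^2k$ bits, their optimal ratio is $\Theta(1+k/B)$. The deterministic lower bounds follow from a volume theorem: any single estimator beats the plug-in guarantee by a polynomial factor on only a $k^{-\Omega(k)}$ fraction of the nearly uniform behavior policies.

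## 1 Introduction

Off-policy evaluation (OPE) is the problem of estimating the value of a target policy from data collected under a different policy, called the behavior policy. The analyst of such data often does not have the behavior policy itself. What remains may be a guarantee on its exploration, a compressed model, or a table of rounded probabilities.

For a fixed bandit and a growing sample, this loss is harmless, because the plug-in estimator is efficient and never uses the behavior policy [HIR03, LMS15]. Ma, Zhu, Jiao and Wainwright [MZJW22] showed that finite samples are different. They introduced the *competitive ratio*, which divides the error of an estimator by the minimax error of an oracle that knows the behavior policy. With $k$ actions, they proved that the plug-in estimator has ratio $O(k)$, and that every estimator has ratio $\Omega(k/\log k)$ for the uniform target. They then began the study of partial knowledge, by designing an estimator that exploits the minimum probability of the behavior policy.

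### 1.1 Gaps in the current understanding of partial knowledge

**The choice of knowledge.** The minimum probability is one statistic among many. One could supply a divergence between the two policies, the parameters of a fitted model, or a code designed for the purpose. A lower bound for one choice says nothing about the others. How much of the factor $k$ can the best summary of a given size remove?

**Knowledge that couples the actions.** The lower bounds in [MZJW22] draw the behavior probabilities independently from priors with matching moments. A general summary can rule out such priors. For example, pair each action $a$ with a partner $a'$, and reveal the $k/2$ products $\pi_{\mathsf b}(a)\pi_{\mathsf b}(a')$ of behavior probabilities. In the notation of Section 2, the estimator
$$
\frac1{n(n-1)}\sum_{i\ne j}\frac{\pi_{\mathsf t}(A_i)R_i\,\mathbf 1\{A_j=A_i'\}}{\pi_{\mathsf b}(A_i)\pi_{\mathsf b}(A_i')}
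$$
is then exactly unbiased whenever the products are positive, although no individual probability has been revealed. A lower bound for all summaries must account for every device of this kind.

### 1.2 Contributions and organization

We optimize over both the summary and the estimator, and obtain the following rates.

| Knowledge of the behavior policy | Optimal competitive ratio |
|---|---|
| $o(k\log k)$ bits, deterministic | $k^{1-o(1)}$ |
| $o(k)$ real numbers, continuous | $k^{1-o(1)}$ |
| $\beta k\log_2k$ bits, deterministic, $0<\beta<\frac1{10}$ | between $k^{1-O(\beta^{1/3})}$ and $k^{1-\sqrt{2\beta}+o(1)}$ |
| $\beta k\log_2k$ bits, deterministic, $\frac1{10}\le\beta\le\frac12$ | $k^{1/2-\beta+o(1)}$ |
| $B\ge\log_2^2k$ bits, randomized | $\Theta(1+k/B)$ |

Thus one bit per action gives oracle performance if the summary is randomized, and gives no polynomial gain if it is not. In the third row, our bounds do not match.

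Section 2 sets up the problem, and Section 3 states the results. Section 4 contains the proofs, with four lemmas deferred to the appendices.

### 1.3 Related work

**Known and unknown behavior policies.** Robins and Ritov [RR97] showed that knowing the propensity score can decide whether uniformly consistent estimation is possible. Finite-sample theory for bandits was developed in [LMS15, WAD17, MZJW22], and for treatment effects with many discrete covariates in [ZBHK24, TS26]. The papers [BKW23, KMZ24] consider an inaccurate propensity score supplied to the estimator. In each of these works, the form of the side information is fixed in advance. The preprints [LZK26, Sha26] also concern the information that policy evaluation requires. We know of no earlier lower bound on the competitive ratio that holds for every summary.

**Advice and communication.** Our formulation is the statistical counterpart of online computation with advice [BFK+17], where lower bounds by covering are standard. Gaps between deterministic and randomized summaries are familiar from streaming [AMS99]. Our randomized scheme uses unbiased rounding and Elias coding, as in [AGL+17]. Its lower bound combines the moment matching of [WY19, MZJW22] with a strong data processing argument in the spirit of [HLPS19].

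**Other tools.** One part of our volume theorem adapts the information-theoretic treatment of superefficiency [Ris84, BH98]. The other uses a determinant comparison from the theory of transfinite diameter [Zah75]. Our deterministic upper bound uses a higher-order bias correction of the kind developed in [RLTV08].

**Notation.** Logarithms are natural unless a base is shown. The symbols $\lesssim$ and $\asymp$ hide universal constants, and $\operatorname{vol}$ is Lebesgue measure. Throughout, $k$ exceeds a sufficiently large universal constant.

## 2 Background and problem formulation

### 2.1 Observation model and the oracle risk

Each action $a\in[k]$ has a reward distribution $f(\cdot\mid a)$ on $[0,1]$, with mean $r_f(a)$. We observe $n$ independent pairs $(A_i,R_i)$, where $A_i\sim\pi_{\mathsf b}$ and $R_i\sim f(\cdot\mid A_i)$. The goal is to estimate $V_f=\sum_a\pi_{\mathsf t}(a)r_f(a)$ for a known target policy $\pi_{\mathsf t}$.

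Let $\mathcal R_n^\star=\mathcal R_n^\star(\pi_{\mathsf t};\pi_{\mathsf b})$ be the minimax mean-squared error over $f$ when $\pi_{\mathsf b}$ is known. Proposition 1 and Theorem 1 of [MZJW22] give
$$
\mathcal R_n^\star\asymp\min_{S\subseteq[k]}\Big\{\pi_{\mathsf t}(S)^2+\sum_{a\notin S}\frac{\pi_{\mathsf t}(a)^2}{n\pi_{\mathsf b}(a)}\Big\},\tag{1}
$$
with $0/0=0$. The Cauchy–Schwarz inequality and the importance sampling estimator, respectively, yield
$$
\frac1n\lesssim\mathcal R_n^\star\le\frac1n\sum_a\frac{\pi_{\mathsf t}(a)^2}{\pi_{\mathsf b}(a)}.\tag{2}
$$

### 2.2 Summaries and their competitive ratios

A *scheme* consists of a measurable map $\phi$ on behavior policies, called the *summary*, and an estimator $\widehat V_t$ for each value $t$ of $\phi$. Both may depend on $(\pi_{\mathsf t},n)$. The summary represents prior knowledge, so it does not depend on the data. The competitive ratio of the scheme is
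$$
\sup_{\pi_{\mathsf b},f}\ \frac{\mathbb E_{\pi_{\mathsf b}\otimes f}\big[(\widehat V_{\phi(\pi_{\mathsf b})}-V_f)^2\big]}{\mathcal R_n^\star(\pi_{\mathsf t};\pi_{\mathsf b})}.
$$
Taking the infimum over schemes, and then the supremum over $(\pi_{\mathsf t},n)$, defines three quantities:

- $\mathcal C_{\mathsf{det}}(k,B)$, when $\phi$ takes at most $2^B$ values;
- $\mathcal C_{\mathsf{cont}}(k,d)$, when $\phi$ is a continuous map into $\mathbb R^d$;
- $\mathcal C_{\mathsf{rand}}(k,B)$, when $\phi$ takes at most $2^B$ values and the summary and the estimator share a random seed. The seed is drawn after $(\pi_{\mathsf b},f)$ is fixed, and the expectation includes it.

All three are at least $1$. All three are $O(k)$, by the guarantee for the plug-in estimator in [MZJW22, Theorem 2].

## 3 Main results

### 3.1 On how many behavior policies can one estimator succeed?

Let the target be uniform. For $x\in Q:=[1,2]^k$, let $\pi_x=x/\|x\|_1$. These behavior policies are within a factor of two of the target, and (2) gives $\mathcal R_n^\star\le2/n$ for each of them.

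For $y\in\{\pm1\}^k$, let $f_y$ give action $a$ the deterministic reward $(1+y_a)/2$. The *success set* of a possibly randomized estimator is
$$
\mathcal G_n(\widehat V,K):=\Big\{x\in Q:\ \max_y\mathbb E_{\pi_x\otimes f_y}\big[(\widehat V-V_{f_y})^2\big]\le K/n\Big\}.
$$
It contains every $x$ at which $\widehat V$ has competitive ratio at most $K/2$.

**Theorem 1.** *There is a universal constant $c_0\geq 1$ with the following property. For $b\ge1$, let*
$$
K(b):=\max\Big\{k\cdot2^{-c_0b^{1/3}(\log_2k)^{2/3}},\ \ \frac{2^{-b}\sqrt k}{c_0\log^{3/2}k}\Big\}.\tag{3}
$$
*If $K(b)\ge1$, then there is a sample size $n\le k$ at which every estimator satisfies*
$$
\operatorname{vol}\mathcal G_n\big(\widehat V,K(b)\big)<2^{-bk}.
$$

The proof is in Section 4.1.

For $b=\beta\log_2k$, the first term of (3) equals $k^{1-c_0\beta^{1/3}}$. So, for fixed $\varepsilon>0$ and a suitable $n$, no estimator attains ratio $k^{1-\varepsilon}$ on more than a $k^{-\Omega(\varepsilon^3k)}$ fraction of $Q$. The lower bound of [MZJW22] shows that each estimator fails on some behavior policy. Theorem 1 shows that it fails on nearly all of them, even with bounded likelihood ratios and noiseless rewards.

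### 3.2 Deterministic summaries

If a scheme has ratio at most $K/2$, then the success sets of its estimators cover $Q$. Since $Q$ has unit volume, Theorem 1 has an immediate consequence.

**Corollary 1.** *For every $b\ge1$, we have $\mathcal C_{\mathsf{det}}(k,bk)\ge K(b)/2$.*

#### Is this lower bound sharp?

We compare it with a scheme that rounds each probability and uses the data to correct the rounding error. For $\beta\in(0,\frac12]$, define
$$
\gamma(\beta):=\max_{j=1,2,\dots}\ \frac{j}{j+1}\,(1-2\beta j).
$$

**Theorem 2.** *For each $\beta\in(0,\frac12]$, there is a constant $c_\beta$ such that $\mathcal C_{\mathsf{det}}(k,B)\le c_\beta k^{\gamma(\beta)}$ for some $B=\beta k\log_2k+O(k\log\log k)$.*

The proof is in Section 4.2.

The function $\gamma$ is continuous. It satisfies $\gamma(\beta)\le1-\sqrt{2\beta}$, because $(1+2\beta j^2)/(j+1)\ge\sqrt{2\beta}$ for all $j\geq1$. Its term of index $j\ge2$ exceeds its first term only if $\beta<1/(4j+2)$, so $\gamma(\beta)=\frac12-\beta$ for $\beta\ge\frac1{10}$. Combining these facts with Corollary 1 gives three sharp statements.

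**Corollary 2.** *As $k\to\infty$:*

*(a) $\mathcal C_{\mathsf{det}}(k,B)=k^{1-o(1)}$ if and only if $B=o(k\log k)$.*

*(b) $\mathcal C_{\mathsf{det}}(k,\beta k\log_2k)=k^{1/2-\beta+o(1)}$ for every $\beta\in[\frac1{10},\frac12]$.*

*(c) For every sufficiently large constant $C$, the least $B$ with $\mathcal C_{\mathsf{det}}(k,B)\le C$ is $\frac12k\log_2k\pm O(k\log\log k)$.*

Up to a constant factor, the first polynomial improvement over the plug-in estimator therefore costs as much knowledge as matching the oracle.

### 3.3 Continuous summaries

A statistic such as the minimum probability is a real number, and a bound on bits does not apply to it directly. The next result allows unlimited precision.

**Theorem 3.** *For $1\le d\le k$, we have*
$$
\mathcal C_{\mathsf{cont}}(k,d)\ge K(b)/13,\qquad\text{where } b=1+\frac dk\log_2\big(18\sqrt k\log k\big).
$$
*In particular, $\mathcal C_{\mathsf{cont}}(k,d)=k^{1-o(1)}$ if $d=o(k)$, and $\mathcal C_{\mathsf{cont}}(k,d)\ge k^{(1-\alpha)/2-o(1)}$ if $d\le\alpha k$.*

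The proof is in Section 4.3.

The behavior policy has $k-1$ free parameters. Theorem 3 shows that a continuous summary needs $(1-o(1))k$ numbers to achieve a bounded ratio.

### 3.4 Randomized summaries

Against a deterministic summary, the rewards can be aligned with the errors that the summary makes. Randomization prevents this.

**Theorem 4.** *For every $B\ge\log_2^2k$, we have $\mathcal C_{\mathsf{rand}}(k,B)\asymp1+k/B$.*

The proof is in Section 4.4.

For any fixed $\varepsilon>0$ and large $k$, a randomized summary of $k^\varepsilon$ bits thus has a smaller ratio than every deterministic summary of $o(k\log k)$ bits.

## 4 Proofs

### 4.1 Proof of Theorem 1

The success set can have any shape, so we do not try to place moment-matched priors on it. Instead, we extract from the estimator nearly unbiased estimates of the reciprocals $1/x_a$. We then bound the volume on which such estimates can be valid.

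Set $\lambda=4n/k$. Under $\mathbb E_x$, let $N=(N_1,\dots,N_k)$ have independent coordinates $N_a\sim\mathsf{Poi}(\lambda x_a)$.

**Lemma 1.** *Let $1\le n\le k/4$, $K\ge1$, $\kappa\in(0,\frac12]$ and $\eta\ge5\kappa^{-1}\sqrt{K/n}$. Then $\mathcal G_n(\widehat V,K)$ is covered by at most $3^k$ sets of the form*
$$
\mathcal S=\Big\{x\in Q:\ \max_{a\in J}\Big|\mathbb E_x[g_a(N)]-\frac1{x_a}\Big|\le\eta,\quad\sum_{a\in J}\mathbb E_x[g_a(N)^2]\le42Kk\Big\},\tag{4}
$$
*where $J\subseteq[k]$ has size at least $(1-\kappa)k$ and the functions $g_a$ are bounded.*

This lemma is proved in Appendix A. We now treat the two terms of (3) separately. In each case $K$ denotes the term under consideration, and we assume $K\ge1$.

#### 4.1.1 The first term

Write $G_a(x)=\mathbb E_x[g_a(N)]$. This function extends to an entire function on $\mathbb C^k$. Fix an integer $L\ge1$, and let $G_a^{[w]}$ be its Taylor polynomial of total degree $L-1$ at the point $w\in\mathbb C^k$. The next lemma says that this polynomial is accurate at $x$ when $w$ is a random complex perturbation of $x$.

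**Lemma 2.** *Let $Z$ have independent coordinates, each uniform on the complex disc of radius $\sigma$ about zero. If $4\lambda\sigma^2\le1$, then for every $x\in Q$,*
$$
\mathbb E_Z\big|G_a^{[x+Z]}(x)-G_a(x)\big|^2\le(4\lambda\sigma^2)^L\,\mathbb E_x[g_a(N)^2].
$$

We also need a bound on the set where many polynomials are small at once. It does not depend on their lower-order coefficients.

**Lemma 3.** *Let $P_1,\dots,P_m$ be real polynomials on $\mathbb R^m$ such that $P_a(u)-u_a^L$ has total degree less than $L$. Then for $0<\tau\le1$,*
$$
\operatorname{vol}\big\{u\in[0,1]^m:\ \max_a|P_a(u)|\le\tau\big\}\le\big(3\tau^{1/(2L)}\big)^m.
$$

These lemmas are proved in Appendices B and C.

**Step 1: Parameters.** The assumption $K\ge1$ forces $b\le\log_2k$. Choose
$$
L=\big\lceil(b^{-1}\log_2k)^{1/3}\big\rceil,\qquad\sigma=2^{-72L\lceil b\rceil},\qquad n=\lfloor\sigma^4k^{1-1/L}\rfloor .
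$$
Both $L^2\lceil b\rceil$ and $L^{-1}\log_2k$ are at most $8b^{1/3}(\log_2k)^{2/3}$. For large $c_0$, we therefore have $1\le K\le\sigma^{11L}k^{1-1/L}$. It follows that $1\le n\le k/4$ and $K/n\le\sigma^{6L}$. Apply Lemma 1 with $\kappa=\frac12$ and $\eta=10\sigma^{3L}$, and fix one of the sets $\mathcal S$.

**Step 2: A common expansion point.** Tile $Q$ by cubes of side $\sigma$. Fix one cube $v+[0,\sigma]^k$, let $X$ be uniform on it, and put $p=\mathbb P(X\in\mathcal S)$. For $w\in\mathbb C^k$, let $\mathcal E(w)$ be the event
$$
X\in\mathcal S\quad\text{and}\quad\sum_{a\in J}\big|G_a^{[w]}(X)-G_a(X)\big|^2\le84Kk\,(4\lambda\sigma^2)^L.
$$
Take $Z$ as in Lemma 2, independent of $X$. That lemma and Markov's inequality give $\mathbb P(\mathcal E(X+Z))\ge p/2$.

Given $X$, the density of $X+Z$ is at most $4^k$ times the uniform density on the polydisc $\{w:\max_a|w_a-v_a|\le2\sigma\}$. This polydisc does not depend on $X$. By Fubini's theorem, some fixed $w$ satisfies
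$$
\mathbb P(\mathcal E(w))\ge4^{-k}p/2.\tag{5}
$$
On $\mathcal E(w)$, at most $k/4$ terms of the sum exceed $336K(4\lambda\sigma^2)^L$. Since $|J|\ge k/2$, at least $k/4$ indices $a\in J$ then satisfy
$$
\big|\operatorname{Re}G_a^{[w]}(X)-1/X_a\big|\le\eta+19\sqrt K\,(4\lambda\sigma^2)^{L/2}.\tag{6}
$$

**Step 3: Reduction to Lemma 3.** For $x=v+\sigma u$ with $u\in[0,1]^k$, we have
$$
\frac1{x_a}=\sum_{j=0}^L\frac{(-\sigma u_a)^j}{v_a^{j+1}}+\frac{(-\sigma u_a)^{L+1}}{v_a^{L+1}x_a}.
$$
For $a\in J$, define
$$
P_a(u):=\frac{v_a^{L+1}}{(-\sigma)^L}\Big(\sum_{j=0}^L\frac{(-\sigma u_a)^j}{v_a^{j+1}}-\operatorname{Re}G_a^{[w]}(v+\sigma u)\Big).
$$
This polynomial equals $u_a^L$ plus terms of lower total degree. Whenever (6) holds, the point $u=(X-v)/\sigma$ satisfies
$$
|P_a(u)|\le\sigma+2^{L+1}\sigma^{-L}\eta+38\sqrt K\,(16\lambda)^{L/2}\le\sigma+20(2\sigma^2)^L+38(8\sigma^2)^L\le3\sigma .
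$$
Here we used $K\le k$ and $16\lambda\le64\sigma^4k^{-1/L}$.

There are at most $2^k$ choices for the set of indices satisfying (6). For each choice, freeze the remaining coordinates and apply Lemma 3. This gives $\mathbb P(\mathcal E(w))\le6^k(3\sigma)^{k/(8L)}$. Combining this with (5), and summing over the cubes and the sets $\mathcal S$, we obtain
$$
\operatorname{vol}\mathcal G_n(\widehat V,K)\le2\cdot72^k(3\sigma)^{k/(8L)}\le2\,(83\cdot2^{-9b})^k<2^{-bk}.
$$

#### 4.1.2 The second term

The idea is that repeated samples locate a point of $\mathcal S$ to accuracy $\eta$ while carrying only $O(k)$ nats of information about it. This is possible only if $\mathcal S$ is small.

Apply Lemma 1 with
$$
\kappa=\frac1{\log k},\qquad n=\Big\lceil\frac k{K\log k}\Big\rceil,\qquad\eta=\frac{5K\log^{3/2}k}{\sqrt k}=\frac{5\cdot2^{-b}}{c_0}.
$$
Since $1\le K\le\sqrt k$, we have $n\le k/4$ and $\lambda\le8/(K\log k)$. For $c_0\ge5$, we also have $1/k\le\eta\le1$.

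Fix one set $\mathcal S$, and freeze the coordinates outside $J$. Suppose that the resulting section $A\subseteq[1,2]^J$ has positive volume. Let $X$ be uniform on $A$, with the frozen coordinates appended. Given $X$, draw independent copies $N^1,\dots,N^m$ of $N$, where $m=\lceil K/\eta^2\rceil\le k$.

For $a\in J$, clip the average of $g_a(N^1),\dots,g_a(N^j)$ to $[\frac12,1]$, and let $\widehat X_a^j$ be its reciprocal. The reciprocal is $4$-Lipschitz on that interval, so (4) gives
$$
\Delta_j:=\sum_{a\in J}\mathbb E(\widehat X_a^j-X_a)^2\le16k\Big(\eta^2+\frac{42K}j\Big).
$$
Thus $\Delta_j\lesssim Kk/j$ for $1\le j<m$, and $\Delta_m\lesssim k\eta^2$. Taking $\widehat X_a^0=1$ gives $\Delta_0\le k$.

The conditional information $I(X;N^{j+1}\mid N^1,\dots,N^j)$ is at most the expected divergence from the law of $N^{j+1}$ given $X$ to any law determined by $N^1,\dots,N^j$. We use the Poisson law with parameters $\lambda\widehat X_a^j$ on $J$ and the frozen parameters elsewhere. Since $\mathsf{KL}(\mathsf{Poi}(s)\,\|\,\mathsf{Poi}(t))\le(s-t)^2/t$, the chain rule yields
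$$
I(X;N^1,\dots,N^m)\le\lambda\sum_{j=0}^{m-1}\Delta_j\lesssim\lambda Kk\log k\lesssim k.
$$

The differential entropy of $X_J$ is $\log\operatorname{vol}A$. Gaussians maximize entropy at a given second moment, so
$$
\log\operatorname{vol}A\le I(X;N^1,\dots,N^m)+\frac{|J|}2\log\frac{2\pi e\,\Delta_m}{|J|}\le O(k)+|J|\log\eta\le O(k)+k\log\eta.
$$
The last step uses $(k-|J|)\log(1/\eta)\le\kappa k\log k=k$.

Integrating over the frozen coordinates and summing over the sets $\mathcal S$ gives $\operatorname{vol}\mathcal G_n(\widehat V,K)\le(c\eta)^k$, where $c$ is universal and does not depend on $c_0$. This is less than $2^{-bk}$ once $c_0>5c$. ∎

### 4.2 Proof of Theorem 2

We begin with a reduction that also serves for Theorem 4.

**The Poisson model.** Fix an integer $L\ge1$. Draw $n'\sim\mathsf{Poi}(n/2)$, and output zero if $n'>n$. Otherwise, assign each of the first $n'$ observations uniformly at random to one of $L$ batches. We compute biases and variances in the ideal experiment in which $n'$ observations are always available. There, the count of action $a$ in each batch is Poisson with mean $\mu_a:=n\pi_{\mathsf b}(a)/(2L)$, independently across actions and batches.

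Write $w_a=\pi_{\mathsf t}(a)$. Let $S$ be a minimizer in (1) that contains all actions with $w_a=0$, and set
$$
U:=\{a\notin S:\ 1/k\le\mu_a\le\log k\}.
$$
Let $\widehat r_a$ be the average reward of action $a$ in the first batch, or zero if the action does not appear. Only the actions in $U$ need a better estimate.

**Lemma 4.** *For $a\in U$, let $\widetilde r_a$ be an estimate of $r_f(a)$ that uses only the observations of action $a$ and its own independent randomness. Suppose that, for some $C\ge1$,*
$$
\mathsf{Bias}(\widetilde r_a)^2\le\frac C{k\mu_a}\ \text{ for all }a\in U,\qquad\sum_{a\in U}w_a^2\,\mathsf{Var}(\widetilde r_a)\le C\sum_{a\in U}\frac{w_a^2}{\mu_a}.
$$
*Then the procedure that outputs $\sum_{a\in U}w_a\widetilde r_a+\sum_{a\notin U}w_a\widehat r_a$, clipped to $[0,1]$, has mean-squared error $\lesssim LC\,\mathcal R_n^\star$.*

This lemma is proved in Appendix D.

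**The scheme.** Set $L=\lceil1/(2\beta)\rceil$, $\epsilon=k^{-\beta}/\sqrt{\log k}$ and $C=k^{\gamma(\beta)}\ge1$. The summary records $U$. For each $a\in U$, it also records a value $\widetilde\mu_a\in[\mu_a,(1+\epsilon)\mu_a]$ from a geometric grid of size $O(\epsilon^{-1}\log k)$. This takes $\beta k\log_2k+O(k\log\log k)$ bits.

Fix $a\in U$ and drop the subscript. Let $j$ be the largest integer in $[1,L]$ with $\widetilde\mu^{1-j}\le C$. Let $\Sigma$ be the total reward of the action in the first batch, and let $N^i$ be its count in batch $i$. Define
$$
\widetilde r:=\frac{\Sigma}{\widetilde\mu}\sum_{l=1}^j\ \prod_{i=2}^l\Big(1-\frac{N^i}{\widetilde\mu}\Big).
$$

**Bias.** Summing a geometric series gives $\mathbb E\widetilde r=r_f(a)\{1-(1-\mu/\widetilde\mu)^j\}$, so the absolute bias is at most $\epsilon^j$. If $j=L$, then $k\mu\epsilon^{2j}\le1$. If $j<L$, then maximality of $j$ gives $\mu\le\widetilde\mu<C^{-1/j}$. Hence $k\mu\epsilon^{2j}\le k^{1-2\beta j}C^{-1/j}\le C$, by the definition of $\gamma$.

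**Variance.** The term $l=1$ has variance at most $1/\mu$. We also have
$$
\mathbb E(\Sigma/\widetilde\mu)^2\le1+1/\widetilde\mu,\qquad \mathbb E(1-N^i/\widetilde\mu)^2\le\epsilon^2+1/\widetilde\mu\le3/\widetilde\mu .
$$
So each term with $2\le l\le j$ has second moment at most $3^L(\widetilde\mu^{2-l}+\widetilde\mu^{1-l})/\widetilde\mu\le2\cdot3^LC/\mu$. Therefore $\mathsf{Var}(\widetilde r)\le2L^23^LC/\mu$, and Lemma 4 completes the proof. ∎

### 4.3 Proof of Theorem 3

We use Gromov's Gaussian waist inequality [Gro03], in the form of [Kla17, Theorem 1.1]. It states that every continuous map $\mathbb R^k\to\mathbb R^d$, with $1\le d\le k$, has a fiber with the following property. For all $\rho>0$, the standard Gaussian measure of the Euclidean $\rho$-neighborhood of the fiber is at least that of the centered ball of radius $\rho$ in $\mathbb R^d$.

We may assume $K(b)\ge1$. Take $n$ from Theorem 1, and consider a scheme with ratio $C\ge1$ whose estimators take values in $[0,1]$. Put $q=\log k$ and $\rho=1/(6q)$.

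**Step 1: A large neighborhood.** Let $\Phi:\mathbb R^k\to Q$ apply one plus the standard normal distribution function to each coordinate. This map is $1$-Lipschitz and carries Gaussian measure to Lebesgue measure. Apply the waist inequality to $\xi\mapsto\phi(\pi_{\Phi(\xi)})$. We obtain a value $t$ for which the set $Q_t$ of points of $Q$ within distance $\rho$ of $\{x\in Q:\phi(\pi_x)=t\}$ satisfies
$$
\operatorname{vol}Q_t\ge\Big(\frac{2\rho}{\sqrt{2\pi d}}\Big)^de^{-\rho^2/2}\ge\Big(\frac\rho{3\sqrt k}\Big)^d>2^{-bk}.
$$

**Step 2: The estimator $\widehat V_t$ succeeds on $Q_t$.** Suppose that $x,x'\in Q$, $\phi(\pi_x)=t$ and $\|x'-x\|_2\le\rho$. Write $\pi_{x'}(a)=(1+\zeta_a)\pi_x(a)$. Then $|\zeta_a|\le2|x_a'-x_a|+\rho/\sqrt k$, so $(q+1)\|\zeta\|_2\le3\rho(q+1)\le1$.

Let $\Lambda$ be the likelihood ratio of $n$ draws from $\pi_{x'}$ against $\pi_x$. Using $\sum_a\pi_x(a)\zeta_a=0$, $\pi_x(a)\le2/k$, and $e^s\le1+s+s^2$ for $|s|\le1$, we get
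$$
\mathbb E_{\pi_{x'}}[\Lambda^q]=\Big(\sum_a\pi_x(a)(1+\zeta_a)^{q+1}\Big)^n\le(1+2/k)^n\le e^2 .
$$
Hence $\Lambda>e$ has probability at most $e^2/k$ under $\pi_{x'}$. Splitting on this event shows that, for every $y$, the mean-squared error of $\widehat V_t$ at $x'$ is at most
$$
e\cdot\frac{2C}n+\frac{e^2}k\le\frac{13C}n .
$$
Thus $Q_t\subseteq\mathcal G_n(\widehat V_t,13C)$, and Theorem 1 forces $13C>K(b)$. ∎

### 4.4 Proof of Theorem 4

#### 4.4.1 The upper bound

By monotonicity, we may assume $B\le k$. Use the notation of Section 4.2 with $L=1$. Put $p_a=1-e^{-\mu_a}$ and $q_a=1/(e^{\mu_a}-1)$. Then $(1+q_a)\widehat r_a$ is unbiased, $q_a\le1/\mu_a$, and $p_aq_a\le1$. The summary will encode unbiased estimates of $q_a$ for $a\in U$. If $U$ is empty, it simply says so, and Lemma 4 applies.

**The scheme.** Let $W=\sum_{a\in U}w_a^2/\mu_a$, and let $a^*$ maximize $w_a$ over $U$. Then $W/w_{a^*}^2\in[1/\log k,\,k^2]$. So $2\log_2k$ bits suffice to specify $a^*$ and an integer $i$ with $\tau:=2^iw_{a^*}^2\in[W,2W]$.

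Set $z_a=kw_a^2q_a/\tau$ for $a\in U$ and $z_a=0$ otherwise, so that $\sum_az_a\le k$. With $\rho=B/(40k)$, draw independent variables $\xi_a\sim\mathsf{Bern}(\rho)$ and $D_a\sim\mathsf{Poi}(z_a)$. The estimator knows the $\xi_a$ from the seed. For each $a$ with $\xi_a=1$, the summary lists $D_a+1$ in the Elias gamma code, a prefix code that takes at most $1+2\log_2(D_a+1)$ bits. The estimator uses
$$
\widetilde r_a=(1+\widehat q_a)\widehat r_a,\qquad\widehat q_a=\frac{\xi_aD_a\tau}{\rho kw_a^2}.
$$
Outside $U$ we have $\widehat q_a=0$, so the estimator does not need to know $U$.

**Error.** For $a\in U$, we have $\mathbb E\widehat q_a=q_a$, so $\widetilde r_a$ is unbiased. Since $\mathbb E\widehat r_a^2\le p_a$,
$$
\sum_{a\in U}w_a^2\,\mathbb E(\widehat q_a\widehat r_a)^2\le\frac1\rho\sum_{a\in U}p_a\Big(w_a^2q_a^2+\frac{q_a\tau}k\Big)\le\frac{3W}\rho .
$$
Also $\mathsf{Var}(\widehat r_a)\le3/\mu_a$, as shown in Appendix D. Lemma 4 now gives ratio $O(k/B)$.

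**Length.** The length $\ell$ of the list satisfies
$$
\mathbb E\,2^{\ell/2}\le\prod_a\big(1+\sqrt2\rho(1+z_a)\big)\le e^{2\sqrt2\rho k}\le2^{B/8}.
$$
Hence $\mathbb P(\ell>B/2)\le2^{-B/8}\le1/k$. On this event, which is independent of the data, the summary tells the estimator to use the plug-in rule. That rule has ratio $O(k)$, so this adds $O(1)$ to the ratio. The summary never exceeds $B$ bits.

#### 4.4.2 The lower bound

Take the uniform target. Set $L=\lceil2\log_2k\rceil$ and $\lambda=10^{-3}/B$, so that $\lambda L^2\le\frac12$. Since every ratio is at least $1$, we may assume that $\lambda k$ exceeds a large constant.

**Two hypotheses.** There exist probability measures $\nu^+,\nu^-$ on $[1,L^2]$ whose first $L$ moments agree and for which
$$
\int x^{-1}\,d(\nu^+-\nu^-)=(1-L^{-2})\Big(\frac{L-1}{L+1}\Big)^L\ge\frac1{12}.
$$
This is the dual form of the classical best polynomial approximation of $1/x$; see [WY19] or [MZJW22, Appendix F.1]. Put $\nu=(\nu^++\nu^-)/2$ and $\psi(x)=\frac1{2x}\frac{d(\nu^+-\nu^-)}{d\nu}(x)$. Then
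$$
|\psi(x)|\le\frac1x,\qquad\int\psi\,d\nu\ge\frac1{24},\qquad\int x^j\psi\,d\nu=0\quad\text{for }1\le j\le L.\tag{7}
$$

Draw $X_a\sim\nu$ independently, and then $N_a\sim\mathsf{Poi}(\lambda X_a)$. Given $(X,N)$, draw independent signs $y_a$, with mean $0$ under $H_0$ and mean $\psi(X_a)$ under $H_1$. Fix the seed, and let $M=\phi(\pi_X)$. The observation consists of $M$, $N$, and the signs $y_a$ with $N_a\ge1$. Let $\mathbb P_0$ and $\mathbb P_1$ be its laws under the two hypotheses.

**Bounding the divergence.** The pair $(M,N)$ has the same law under both hypotheses. A sign with mean $s$ has divergence at most $s^2$ from a uniform sign. The chain rule and Jensen's inequality therefore give
$$
\mathsf{KL}(\mathbb P_1\|\mathbb P_0)\le\sum_a\mathbb E\Big[\mathbf 1\{N_a\ge1\}\,\mathbb E[\psi(X_a)\mid M,N,X_{<a}]^2\Big]=\sum_a\mathbb E\sum_{j\ge1}\frac{(\int\psi p_j\,d\nu_a)^2}{\int p_j\,d\nu_a}.\tag{8}
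$$
Here $p_j(x)=e^{-\lambda x}(\lambda x)^j/j!$, and $\nu_a$ is the conditional law of $X_a$ given $\mathcal H_a:=(M,X_{<a},N_{>a})$.

Let $\psi_\pm$ be the positive and negative parts of $\psi$. For a probability measure $\nu'$, define the sequences $\Psi_\pm(\nu')=\big((\int\psi_\pm p_j\,d\nu')^{1/2}\big)_{j\ge1}$. Since $|\psi|\le1$, the inner sum in (8) is at most $2\|\Psi_+(\nu_a)-\Psi_-(\nu_a)\|_2^2$.

We have $|\psi(x)|\sum_{j\ge1}p_j(x)\le\lambda$. The reverse triangle inequality in $L^2$ thus gives
$$
\sum_\pm\|\Psi_\pm(\nu_a)-\Psi_\pm(\nu)\|_2^2\le\lambda\int\big(\sqrt{d\nu_a}-\sqrt{d\nu}\big)^2\le\lambda\,\mathsf{KL}(\nu_a\|\nu).
$$
Expanding $p_j$ in powers of $x$ and using (7) gives
$$
\|\Psi_+(\nu)-\Psi_-(\nu)\|_2^2\le\sum_{j\ge1}\Big|\int\psi p_j\,d\nu\Big|\le\sum_{i>L}\frac{(2\lambda L^2)^i}{i!}\le2^{-L}\le k^{-2}.
$$
Combining these bounds by the triangle inequality, we find that
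$$
\mathsf{KL}(\mathbb P_1\|\mathbb P_0)\le6\lambda\sum_aI(X_a;\mathcal H_a)+6/k .
$$

Because $\mathbb P(N_a=0\mid X_a)\ge\frac12$, the count $N_a$ can be generated from a copy of $X_a$ that is erased with probability $\frac12$. Hence $I(N_a;\mathcal H_a)\le\frac12I(X_a;\mathcal H_a)$. By independence of the pairs $(X_a,N_a)$, we also have
$$
I(X_a;\mathcal H_a)=I(N_a;\mathcal H_a)+I(X_a;M\mid N,X_{<a}).
$$
Summing over $a$ gives $\sum_aI(X_a;\mathcal H_a)\le2I(X;M\mid N)\le2B\log2$. Thus $\mathsf{KL}(\mathbb P_1\|\mathbb P_0)\le0.02$. By Pinsker's inequality, the two error probabilities of any test sum to at least $0.9$, for every seed.

**From estimation to testing.** Let $\bar x=\mathbb EX_1\ge1$, $n=\lfloor\lambda k\bar x/4\rfloor$ and $\bar y=k^{-1}\sum_ay_a$. By Chebyshev's inequality, under either hypothesis the following hold together with probability at least $0.99$:
$$
\tfrac12k\bar x\le\|X\|_1\le2k\bar x,\qquad\sum_aN_a\ge n,\qquad|\bar y-\mathbb E\bar y|\le\tfrac1{200}.
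$$
Under the first condition, (2) gives $\mathcal R_n^\star\le2\bar x/n\lesssim1/(\lambda k)$.

Put the observed action–reward pairs in random order, and give the first $n$ to a scheme with ratio $C$. Given $(X,y)$ and the second condition, these pairs are an i.i.d. sample from $\pi_X\otimes f_y$. Accept $H_1$ if $2\widehat V-1>1/48$.

We have $2V_{f_y}-1=\bar y$, and $\mathbb E\bar y$ is $0$ under $H_0$ and at least $1/24$ under $H_1$. By Markov's inequality, the two error probabilities, averaged over the seed, sum to at most $0.02+O(C/(\lambda k))$. Therefore $C\gtrsim\lambda k\gtrsim k/B$. ∎

## 5 Discussion

The gap between known and unknown behavior policies found in [MZJW22] survives, up to a factor $k^{o(1)}$, every deterministic summary of $o(k\log k)$ bits and every continuous summary of $o(k)$ numbers. A randomized summary of $k$ bits closes it. We leave two questions open.

**The exponent for small budgets.** As $\beta\to0$, a budget of $\beta k\log_2k$ bits lowers the exponent of the ratio by an amount between the orders $\beta^{1/2}$ and $\beta^{1/3}$. We have not determined which order is correct. The constant $c_0$ in our proof is also large, so the first term of (3) should be read asymptotically.

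**Upper bounds for continuous summaries.** The pairing example in Section 1.1 suggests that $\alpha k$ real numbers may give a polynomial gain for every $\alpha>0$. We have not proved this uniformly over behavior policies.

## References

[AGL+17] D. Alistarh, D. Grubic, J. Li, R. Tomioka and M. Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. *NeurIPS*, 2017.

[AMS99] N. Alon, Y. Matias and M. Szegedy. The space complexity of approximating the frequency moments. *J. Comput. Syst. Sci.*, 1999.

[BFK+17] J. Boyar, L. Favrholdt, C. Kudahl, K. Larsen and J. Mikkelsen. Online algorithms with advice: A survey. *ACM Comput. Surv.*, 2017.

[BH98] A. Barron and N. Hengartner. Information theory and superefficiency. *Ann. Statist.*, 1998.

[BKW23] S. Balakrishnan, E. Kennedy and L. Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

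[Gro03] M. Gromov. Isoperimetry of waists and concentration of maps. *Geom. Funct. Anal.*, 2003.

[HIR03] K. Hirano, G. Imbens and G. Ridder. Efficient estimation of average treatment effects using the estimated propensity score. *Econometrica*, 2003.

[HLPS19] U. Hadar, J. Liu, Y. Polyanskiy and O. Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019.

[Kla17] B. Klartag. Convex geometry and waist inequalities. *Geom. Funct. Anal.*, 2017. arXiv:1608.04121.

[KMZ24] A. Kalavasis, A. Mehrotra and M. Zampetakis. Smaller confidence intervals from IPW estimators via data-dependent coarsening. arXiv:2410.01658.

[LMS15] L. Li, R. Munos and C. Szepesvári. Toward minimax off-policy value estimation. *AISTATS*, 2015.

[LZK26] K. Lee, Y. Zou and M. Kosorok. What a data release must preserve for off-policy evaluation. arXiv:2610.15283.

[MZJW22] C. Ma, B. Zhu, J. Jiao and M. Wainwright. Minimax off-policy evaluation for multi-armed bandits. *IEEE Trans. Inf. Theory*, 2022. Numbering follows arXiv:2101.07781.

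[Ris84] J. Rissanen. Universal coding, information, prediction, and estimation. *IEEE Trans. Inf. Theory*, 1984.

[RLTV08] J. Robins, L. Li, E. Tchetgen and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2008.

[RR97] J. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.*, 1997.

[Sha26] Shahnazari. The information cost of finite-alphabet policy evaluation. arXiv:2612.27533.

[TS26] J. Tan and V. Syrgkanis. CausalSmith: A formally grounded, self-improving agentic framework for automated research in causal inference. arXiv:2607.22511.

[WAD17] Y.-X. Wang, A. Agarwal and M. Dudík. Optimal and adaptive off-policy evaluation in contextual bandits. *ICML*, 2017.

[WY19] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.

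[Zah75] V. Zaharjuta. Transfinite diameter, Čebyšev constants, and capacity for compacta in $\mathbb C^n$. *Math. USSR-Sb.*, 1975.

[ZBHK24] Z. Zeng, S. Balakrishnan, Y. Han and E. Kennedy. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

## A Proof of Lemma 1

**Poisson sampling.** Clipping $\widehat V$ to $[0,1]$ can only enlarge its success set, so assume that it takes values there. Given $(N,y)$, list $N_a$ copies of the pair $(a,(1+y_a)/2)$ for each $a$, in random order, and apply $\widehat V$ to the first $n$ pairs. Let $T(N,y)$ be the conditional mean of $2\widehat V-1$, and set $T=0$ if there are fewer than $n$ pairs. Note that $T(N,y)$ does not depend on $y_a$ when $N_a=0$.

The total count is Poisson with mean at least $4n$, so it falls below $n$ with probability at most $e^{-n}$. Otherwise, the first $n$ pairs are i.i.d. from $\pi_x\otimes f_y$. Writing $\bar y=k^{-1}\sum_ay_a$, we conclude that every $x$ in the success set satisfies
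$$
\mathbb E_x\big[(T(N,y)-\bar y)^2\big]\le4K/n+e^{-n}\le5K/n=:\delta^2\qquad\text{for all }y.\tag{9}
$$

**Linearization.** We use a density-increment argument, of the kind common in the analysis of Boolean functions. Extend $T(N,\cdot)$ multilinearly to $[-1,1]^k$. Thus $T(N,\theta)$ is the mean of $T(N,y)$ over independent signs with means $\theta_a$.

Fix $x$ in the success set, and let $F(\theta)=\mathbb E_xT(N,\theta)-\bar\theta$. By (9), $|F|\le\delta$. Choose $\theta\in\{-1,0,1\}^k$ to maximize
$$
F(\theta)-\frac\eta k\,\big|\{a:\theta_a\ne0\}\big|,
$$
and put $J=\{a:\theta_a=0\}$. Comparison with the zero vector gives $k-|J|\le2\delta k/\eta\le\kappa k$. For $a\in J$, comparison with $\theta\pm e_a$ gives $|\partial_aF(\theta)|\le\eta/k$, where $e_a$ is the $a$th unit vector.

Define $h_a(N)=k\,\partial_aT(N,\theta)$ for $a\in J$. This function is bounded, vanishes when $N_a=0$, and satisfies $|\mathbb E_xh_a-1|\le\eta$.

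Under the product law with means $\theta$, the signs $(y_a)_{a\in J}$ are orthonormal, and the coefficient of $T(N,y)-\bar y$ on $y_a$ is $(h_a(N)-1)/k$. Bessel's inequality and (9) give $\sum_{a\in J}\mathbb E_x(h_a-1)^2\le k^2\delta^2$. Hence
$$
\sum_{a\in J}\mathbb E_xh_a^2\le2k^2\delta^2+2k .
$$

**Dividing by $x_a$.** Set $g_a(N)=\lambda h_a(N+e_a)/(N_a+1)$. The Poisson identity $\lambda x_a\mathbb E_x[\varphi(N+e_a)]=\mathbb E_x[N_a\varphi(N)]$ yields
$$
\mathbb E_xg_a=\frac{\mathbb E_xh_a}{x_a},\qquad\mathbb E_xg_a^2\le\lambda\,\mathbb E_xh_a^2 .
$$
Since $\lambda(2k^2\delta^2+2k)\le42Kk$, the point $x$ lies in the set (4). That set depends on $x$ only through $\theta$, which takes at most $3^k$ values. ∎

## B Proof of Lemma 2

Drop the index of $g_a$ and $G_a$. For $z\in\mathbb C^k$, we have $G(x+z)=\mathbb E_x[g(N)\Lambda_z]$, where
$$
\Lambda_z=\prod_i(1+z_i/x_i)^{N_i}e^{-\lambda z_i}=\sum_\alpha\chi_\alpha(N)\,z^\alpha .
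$$
The $\chi_\alpha$ are scaled Charlier polynomials. The identity $\mathbb E_x[\Lambda_z\Lambda_{z'}]=\exp(\lambda\sum_iz_iz_i'/x_i)$ shows that they are orthogonal, with
$$
\mathbb E_x\chi_\alpha^2=\frac{\lambda^{|\alpha|}}{x^\alpha\alpha!}\le\lambda^{|\alpha|}.
$$
The Taylor coefficients of $G$ at $x$ are $c_\alpha=\mathbb E_x[g\chi_\alpha]$. By Bessel's inequality, $\sum_\alpha c_\alpha^2\lambda^{-|\alpha|}\le\mathbb E_xg^2$.

Expand the monomial $z^\alpha$ about $Z$ to degree $L-1$, and evaluate the result at $z=0$. This gives $t_\alpha Z^\alpha$, where $t_\alpha=\sum_{j<L}(-1)^j\binom{|\alpha|}j$. We have $t_0=1$, $t_\alpha=0$ for $0<|\alpha|<L$, and $|t_\alpha|\le2^{|\alpha|}$ in general. Therefore
$$
G^{[x+Z]}(x)-G(x)=\sum_{|\alpha|\ge L}c_\alpha t_\alpha Z^\alpha .
$$
By rotation invariance, the variables $Z^\alpha$ are orthogonal, and $\mathbb E|Z^\alpha|^2\le\sigma^{2|\alpha|}$. The mean square of the last display is thus at most
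$$
\sum_{|\alpha|\ge L}c_\alpha^2(4\sigma^2)^{|\alpha|}\le(4\lambda\sigma^2)^L\,\mathbb E_xg^2 .\qquad∎
$$

## C Proof of Lemma 3

Let $A$ be the set in question, and assume that it has positive volume. Expectations and $L^2$ norms below refer to the uniform distribution on $A$.

Fix an integer $D\geq1$, and let $\mathcal I$ be the set of multi-indices $\alpha$ with $|\alpha|\le D$. By symmetry, $\sum_{\alpha\in\mathcal I}\alpha_a$ has the same value $M=|\mathcal I|D/(m+1)$ for every $a$. Let $\Gamma$ be the Gram determinant of the monomials $(u^\alpha)_{\alpha\in\mathcal I}$. We bound it in two ways.

**Upper bound.** The polynomial $\prod_au_a^{\alpha_a\bmod L}P_a^{\lfloor\alpha_a/L\rfloor}$ equals $u^\alpha$ plus terms of lower total degree. These polynomials therefore also have Gram determinant $\Gamma$. By Hadamard's inequality,
$$
\Gamma^{1/2}\le\prod_{\alpha\in\mathcal I}\tau^{\sum_a\lfloor\alpha_a/L\rfloor}\le\tau^{m(M/L-|\mathcal I|)}.\tag{10}
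$$

**Lower bound.** Apply Gram–Schmidt to the monomials in increasing lexicographic order. This gives polynomials $O_\alpha$ with lexicographic leading term $u^\alpha$ and with $\prod_\alpha\|O_\alpha\|=\Gamma^{1/2}$. Their product $F$ has lexicographic leading term $(u_1\cdots u_m)^M$.

For a monic univariate polynomial $p$ of degree $M$, Hölder's inequality applied to its linear factors gives
$$
\int_0^1|p(t)|^{-1/(2M)}\,dt\le\sup_{z\in\mathbb C}\int_0^1|t-z|^{-1/2}\,dt<3 .
$$
As a polynomial in $u_1$, the product $F$ has degree $M$, and its leading coefficient has lexicographic leading term $(u_2\cdots u_m)^M$. Integrating over $u_1,\dots,u_m$ in turn therefore yields $\int_{[0,1]^m}|F|^{-1/(2M)}\le3^m$.

By Jensen's inequality, $\mathbb E\log|F|\le\sum_\alpha\log\|O_\alpha\|=\frac12\log\Gamma$. A second application gives
$$
3^m\ge\operatorname{vol}(A)\,\mathbb E|F|^{-1/(2M)}\ge\operatorname{vol}(A)\,\Gamma^{-1/(4M)}.
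$$
Together with (10), this shows that $\operatorname{vol}A\le3^m\tau^{\frac m2(\frac1L-\frac{m+1}D)}$. Letting $D\to\infty$ proves the lemma. ∎

## D Proof of Lemma 4

The event $n'>n$ has probability at most $(e/4)^{n/2}\lesssim1/n$. By (2), it contributes $O(\mathcal R_n^\star)$ to the mean-squared error. It therefore suffices to analyze the ideal experiment without clipping.

The actions in $S$ contribute an error of absolute value at most $\pi_{\mathsf t}(S)$. For $a\notin S$, let $N_a$ be the count in the first batch. The estimate $\widehat r_a$ has absolute bias at most $e^{-\mu_a}$, and
$$
\mathsf{Var}(\widehat r_a)\le\mathbb E\big(\widehat r_a-r_f(a)\big)^2\le e^{-\mu_a}+\mathbb E\frac2{N_a+1}\le\frac3{\mu_a}.
$$
If also $a\notin U$, then $\mu_a<1/k$ or $\mu_a>\log k$. In both cases, $e^{-2\mu_a}\le1/(k\mu_a)$.

Thus the estimate used for each action outside $S$ has squared bias at most $C/(k\mu_a)$. By the Cauchy–Schwarz inequality, the weighted sum of these estimates has squared bias at most $C\sum_{a\notin S}w_a^2/\mu_a$. By independence across actions, its variance is at most $3C\sum_{a\notin S}w_a^2/\mu_a$. Finally, (1) gives
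$$
\pi_{\mathsf t}(S)^2+\sum_{a\notin S}\frac{w_a^2}{\mu_a}\lesssim L\,\mathcal R_n^\star,
$$
which completes the proof. ∎
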